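# COUNTING THE INTERACTIONS SELECTED BY THE LASSO AMONG CATEGORICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-based interaction selection fits a LASSO to the leaves of several decision trees (DTs) and optimizes over the trees, whose number is fixed in advance. This paper asks how many interactions, and how many DTs, the exact optimum needs. Suppose that the predictors are independent, every category has probability at most $\beta<1$, and $\mathbb Ey^2\le1$. We prove that the LASSO with penalty $\lambda$ over interactions of all orders selects at most $\lambda^{-2(1+\beta)/(1-\beta)}$ of them, whatever the number of predictors. The exponent is optimal for every $\beta$, and for uniform predictors with three or more categories. For fair binary predictors the optimal exponent is $3\sqrt3$ rather than 6. The same exponents govern the number of DTs. For binary labels, the upper bound persists up to a factor of two on samples whose size is logarithmic in the number of predictors.

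## 1 INTRODUCTION

An interaction among categorical predictors is the event that several predictors take prescribed values together. Every leaf of a DT is such an event. The MCTs-IS paper (Anonymous, n.d.) therefore formulates interaction selection as choosing $N_T$ trees so that the LASSO on their leaves has the smallest objective. It treats $N_T$ as given, and its experiments use one tree per predictor. Its safe screening rule retains every sufficiently frequent interaction, so the candidate set also grows with the number $q$ of predictors.

Does the optimum itself grow with $q$? For orthonormal features and $\mathbb Ey^2\le1$, Bessel's inequality limits the LASSO to $\lambda^{-2}$ nonzero weights. Interactions, however, overlap heavily even when the predictors are independent. With $q$ fair bits, $q^{\Theta(\log(1/\lambda))}$ of them are frequent enough to be selected.

**Contributions.** We answer this question for independent predictors, with no sparsity, hierarchy or smoothness assumption on the response.

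We prove that at most $(\mathbb Ey^2/\lambda^2)^\kappa$ interactions are selected, where $\kappa=(1+\beta)/(1-\beta)$ in general and $\kappa=3\sqrt3/2$ for fair bits (Theorem 1). This follows from an inequality on the number of interactions with which an arbitrary function attains its largest correlation (Theorem 2).

We extend the bound to the LASSO computed from a finite sample (Theorem 3).

We construct binary responses showing that neither exponent can be lowered, for interactions or for DTs (Theorem 4).

**Related Work.** The LASSO on conjunctions underlies rule ensembles (Friedman & Popescu, 2008) and safe feature pruning (Nakagawa et al., 2015). Ki & Guntuboyina (2026) study $\ell_1$-penalized ensembles with an unrestricted number of trees and obtain solutions supported on a grid determined by the sample.

General sparsity bounds do not answer our question. Some solution has at most as many nonzero weights as there are observations (Tibshirani, 2013), but this bound grows with the sample. Bounds through upper sparse eigenvalues (Belloni & Chernozhukov, 2013) are ineffective here: the Gram matrix of $m$ interactions $\{x_1=1,x_i=1\}$ has an eigenvalue of order $m$, even after centering. Maurey's sampling argument (see Barron, 1993) gives sparse approximate solutions only.

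The closest counting result we know is due to Gopalan et al. (2020). They bound the number of minimal skewed subcubes of codimension at most $k$, independently of the dimension, by $k^{O(k)}$ times the $k$-th power of a quantity depending on the skew and the density. That family differs from ours, and a bound of that form is superpolynomial in $1/\lambda$ at the relevant order $k\asymp\log(1/\lambda)$. We know of no earlier bound on the exact support that is polynomial in $1/\lambda$ and free of both $q$ and the sample size.

Several of our tools are classical. We use an analytic family as in Stein (1956), differentiate at an endpoint as in Hirschman (1957), and count by the chain rule as in Shearer's lemma (Chung et al., 1986). The lower bound uses symmetrization (Minsky & Papert, 1969) and asks where a weighted polynomial attains its maximum (Mhaskar & Saff, 1985). In one variable, the ratio $(1+\beta)/(1-\beta)$ is familiar as the edge of the rescaled zeros of Meixner polynomials (see Kuijlaars & Van Assche, 1999).

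**Organization.** Section 2 states the problem and the upper bounds, and Section 3 describes the counting method. Section 4 treats finite samples and Section 5 gives matching instances. Proofs are in Appendices A and B.

## 2 The Problem Formulation

### 2.1 Selecting interactions with an unlimited number of DTs

Let $x=(x_1,\dots,x_q)$ with $x_i\in[K_i]$, and let $y$ be a real response with $\mathbb Ey^2<\infty$.

**Definition 1** (Interaction)**.** *An interaction is a word $c\in\prod_i([K_i]\cup\{*\})$. It fixes the predictors in $I(c)=\{i:c_i\ne*\}$, has order $|c|=|I(c)|$, and defines the feature $\phi_c(x)=\prod_{i\in I(c)}1[x_i=c_i]$.*

A DT splits a node into one child for each category of a predictor. Every leaf is an interaction, and every interaction is a leaf of some DT. With sufficiently many trees, optimizing over trees and leaf weights is therefore the problem

$$\min_w\ \tfrac12\,\mathbb E\Big(y-\sum_cw_c\phi_c(x)\Big)^2+\lambda\sum_c|w_c|,\qquad\lambda>0.\tag{1}$$

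Let $N^*$ be the least number of DTs for which the LASSO on their leaves attains the minimum in Eq. 1.

**Assumption 1.** *The predictors are independent, and $0<P(x_i=j)\le\beta<1$ for all $i,j$.*

Throughout the paper,

$$\kappa=\begin{cases}3\sqrt3/2&\text{if every predictor is a fair bit,}\\(1+\beta)/(1-\beta)&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Under Assumption 1, at most $(\mathbb Ey^2/\lambda^2)^\kappa$ interactions have nonzero weight in some solution of Eq. 1. In particular, $N^*\le(\mathbb Ey^2/\lambda^2)^\kappa$.*

**Remark 1.** *Some restriction on dependence is necessary. Let $y\in\{0,1\}$ be fair, and given $y$, let binary predictors independently agree with $y$ with probability $3/4$. The fit is unique, hence symmetric in the predictors. A constant fit leaves residual correlations with the two categories of $x_1$ that differ by $1/4$, so by Eq. 2 below it is not optimal for $\lambda<1/8$. The fit then depends on all $q$ predictors. Each selected interaction has probability at least $\lambda^2$, hence order $O(\log(1/\lambda))$, so $\Omega(q/\log(1/\lambda))$ are selected.*

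### 2.2 Reducing the problem to tight interactions

**Definition 2** (Tightness)**.** *For a real function $r$ of $x$, let $\|r\|_\square=\max_c|\mathbb Er\phi_c|$. An interaction $c$ is $\epsilon$-tight if $|\mathbb Er\phi_c|\ge(1-\epsilon)\|r\|_\square$, and tight if this holds with $\epsilon=0$.*

Write $f=\sum_cw_c\phi_c$ and $r=\mathbb E[y|x]-f$. The vector $w$ solves Eq. 1 exactly when

$$\|r\|_\square\le\lambda,\qquad\mathbb Er\phi_c=\lambda\,\mathrm{sign}(w_c)\ \text{ whenever }w_c\ne0.\tag{2}$$

Selected interactions are thus tight for the residual.

**Theorem 2.** *Under Assumption 1, let $r\ne0$ and $R=\|r\|_2/\|r\|_\square$. At most $R^{2\kappa}$ interactions are tight. More generally, there are $\epsilon_\beta,C_\beta>0$ such that for $0\le\epsilon\le\epsilon_\beta$, at most $R^{2\kappa}(2R)^{C_\beta\sqrt\epsilon}$ interactions are $\epsilon$-tight.*

**Remark 2.** *The orthonormal exponent 2 fails already for linear functions. Code $q$ fair bits as signs $\chi_i$ and take $r=2\sum_i\chi_i$. An interaction fixing $a$ plus signs and $b$ minus signs has correlation $2(a-b)2^{-a-b}$. Thus $R^2=4q$, while $q^2+q$ interactions are tight.*

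**Remark 3.** *Suppose that the law of $x$ has density at most $\Lambda$ with respect to a law satisfying Assumption 1. Applying Theorem 2 to the residual times the density gives the bound $(\Lambda\mathbb Ey^2/\lambda^2)^\kappa$. For $\ell_1$-penalized logistic regression under Assumption 1, Eq. 2 holds with a residual bounded by 1, which gives the bound $\lambda^{-2\kappa}$.*

## 3 The Proposed Counting Method

Normalize $\|r\|_\square=1$. For a complex function $v$ of one predictor $x_i$, define the norm

$$\|v\|_A=\min\Big\{|\alpha_*|+\sum_j|\alpha_j|:\ v=\alpha_*+\sum_j\alpha_j1[x_i=j]\Big\}.$$

Expanding a product into interactions gives

$$\Big|\mathbb E\Big[r\prod_{i\in I}v_i(x_i)\Big]\Big|\le\prod_{i\in I}\|v_i\|_A.\tag{3}$$

A tight interaction is an equality case of Eq. 3. We exploit this in three steps.

**1) Deformation.** Each indicator is placed in an analytic family inside the unit ball of $\|\cdot\|_A$. Below, $A_0$ is a sufficiently large absolute constant.

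**Definition 3** (Probe)**.** *Let $\xi=1[x_i=j]$ and $p=\mathbb E\xi$. A probe for $\xi$ with rate $\gamma\in(0,1)$ is a family $v(s)=m(s)+u(s)(\xi-p)$, with $m,u$ continuous on $|s|\le1$ and holomorphic inside, such that:*

*(P1) $\|v(s)\|_A\le1$ for $|s|\le1$.*

*(P2) $\|e^{\gamma h}v(e^{-h})-\xi\|_A\le A_0h^2$ for $0\le h\le1$.*

*(P3) For each $\pi\in(0,1]$ there is $\rho\in[\sqrt{\pi/2},1]$ such that*

$$\frac{|m(s)|^2}{\gamma\pi}+(1-p)|u(s)|^2\le\Big(\frac{\rho^2}{\pi}\Big)^\gamma\qquad\text{for all }s=\rho^{1+\mathrm it},\ t\in\mathbb R.$$

A quadratic polynomial gives a probe with rate $2p/(1+p)$ (Lemma 1). For a binary predictor, $1-\xi$ is also a single category and so has norm at most 1. For fair bits, a conformal map uses this to achieve the smaller rate $1-2/(3\sqrt3)$ (Lemma 2). In both cases the rate is at most $1-1/\kappa$.

**2) Interpolation.** By the three-lines theorem, the product of probes of a tight interaction keeps correlation at least $\prod_i\rho_i^{\gamma_i}$ with $r$ somewhere on the torus $|s_i|=\rho_i$ (Lemma 3).

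**Remark 4.** *This explains $\kappa$. Both probes have $m(0)=0$. If $r$ is a sum of functions of at most $k$ predictors each, its correlation with $d$ probes at radius $\rho\to0$ is $O(\rho^{d-k})$. Tightness forces $d-k\le(1-1/\kappa)d$, that is, $d\le\kappa k$.*

**3) Summation.** The $N$ tight interactions are arranged in a prefix tree, and each radius is chosen from the corresponding branching probability. A Bessel inequality adapted to this tree (Lemma 4) assigns each interaction a separate share of $\|r\|_2^2$. By (P3), each share is at least $N^{1/\kappa-1}$, so $\|r\|_2^2\ge N^{1/\kappa}$.

## 4 Theoretical Analysis on Finite Samples

An empirical distribution is generally not a product distribution. However, the interactions it selects are nearly tight in the population, so Theorem 2 still applies.

**Theorem 3.** *Under Assumption 1, let $y\in\{0,1\}$, $\lambda\le1/2$, $\delta\in(0,1)$ and $K=\max_iK_i$. Replace the expectation in Eq. 1 by the average over $n$ i.i.d. observations. There is $C'_\beta$ such that if*

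$$n\ge C'_\beta\,\lambda^{-4}\ln^5(1/\lambda)\ln(qK/\delta),$$

*then with probability at least $1-\delta$, every solution has at most $2\lambda^{-2\kappa}$ nonzero weights.*

## 5 Worst-Case Instances

**Designs.** Take i.i.d. predictors with $K$ categories, where $P(x_i=1)=\beta$ and the other categories are equally likely. We allow either $K\ge3$ with $1/K\le\beta<1$, or $K=2$ with $\beta=1/2$. These designs satisfy Assumption 1, and they cover every $\beta\in(0,1)$ and uniform predictors for every $K$.

**Theorem 4.** *Fix one of these designs and $0<\alpha<2\kappa$. For every sufficiently small $\lambda$, there are $q$ and a response $y\in\{0,1\}$ such that every solution of Eq. 1 has at least $\lambda^{-\alpha}$ nonzero weights, and $N^*\ge\lambda^{-\alpha}$.*

**Result and Discussion.** By Theorems 1 and 4, the worst-case number of interactions in the sparsest solution and the worst-case number of DTs are both $\lambda^{-2\kappa+o(1)}$. Table 1 lists the exponents. For uniform predictors, they approach the orthonormal value 2 as $K$ grows.

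| Independent predictors | Optimal exponent of $1/\lambda$ |
|---|---|
| Fair binary | $3\sqrt3\approx5.196$ |
| Uniform ternary | $4$ |
| Uniform on $K\ge3$ categories | $2(K+1)/(K-1)$ |
| Worst case with category probabilities at most $\beta$ | $2(1+\beta)/(1-\beta)$ |

Table 1: Size of the exact optimum.

## CONCLUSIONS AND FUTURE WORK

Under Assumption 1, the exact LASSO over all interactions has size polynomial in $1/\lambda$, regardless of the number of predictors, and we have determined the degree. The results bound the size of the optimum and do not give a fast algorithm for finding it. The optimal exponent for other fixed marginals, such as biased bits, remains to be determined. It would also be useful to know which forms of weak dependence, beyond Remark 3, preserve a dimension-free bound.

## REFERENCES

Anonymous. Identifying interactions among categorical predictors with Monte-Carlo tree search. Manuscript under double-blind review, n.d.

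A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory, 39, 1993.

A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. Bernoulli, 19, 2013.

F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. Journal of Combinatorial Theory A, 43, 1986.

J. H. Friedman and B. E. Popescu. Predictive learning via rule ensembles. Annals of Applied Statistics, 2, 2008.

P. Gopalan, R. Levin, and U. Wieder. Finding skewed subcubes under a distribution. In ITCS, 2020. arXiv:1911.07378.

I. I. Hirschman. A note on entropy. American Journal of Mathematics, 79, 1957.

D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.

A. B. J. Kuijlaars and W. Van Assche. Extremal polynomials on discrete sets. Proceedings of the London Mathematical Society, 79, 1999.

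H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? Constructive Approximation, 1, 1985.

M. Minsky and S. Papert. Perceptrons. MIT Press, 1969.

K. Nakagawa, S. Suzumura, M. Karasuyama, K. Tsuda, and I. Takeuchi. Safe feature pruning for sparse high-order interaction models. arXiv:1506.08002, 2015.

E. M. Stein. Interpolation of linear operators. Transactions of the American Mathematical Society, 83, 1956.

R. J. Tibshirani. The lasso problem and uniqueness. Electronic Journal of Statistics, 7, 2013.

## A APPENDIX A: UPPER BOUNDS

**Proof of Theorem 1.** The loss is strictly convex in the fit $f$, so all solutions have the same residual $r$. Jensen's inequality and comparison with $w=0$ give $\|r\|_2^2\le\mathbb E(y-f)^2\le\mathbb Ey^2$. If any interaction is selected, Eq. 2 shows that $\|r\|_\square=\lambda$ and that all selected interactions are tight. Theorem 2, proved next, bounds their number. One DT per selected interaction attains the optimum. □

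Theorem 2 rests on Lemmas 1–4. Lemmas 1 and 2 construct the probes, and Lemmas 3 and 4 carry out the interpolation and the summation.

**Lemma 1.** *Every category indicator $\xi$ with mean $p\in(0,1)$ has a probe with rate $\gamma=2p/(1+p)$.*

*Proof.* Put $b=p/(1+p)=\gamma/2\in(0,\frac12)$ and

$$v(s)=\frac{(1+ps)^2\,\xi-p(1-s)^2}{(1+p)^2}.$$

Then $m(s)=\gamma s\big(1-\frac{1-p}2s\big)$ and $u(s)=(1-b+bs)^2$.

Property (P1) follows from the identity $|1+ps|^2+p|1-s|^2=(1+p)(1+p|s|^2)$. We have $v(1)=\xi$ and $v'(1)=\gamma\xi$, and the coefficients of $v$ are bounded uniformly in $p$. Taylor's theorem therefore gives (P2).

For (P3), take $\rho=\sqrt{\pi/2}<3/4$. It suffices to show that

$$G(s):=b\big|1-\tfrac{1-p}2s\big|^2+(1-p)|1-b+bs|^4\le4^{-b}\qquad\text{for }|s|\le\tfrac34.$$

The function $G$ is convex, so its maximum is attained on $|s|=3/4$. On that circle it is a convex function of $\mathrm{Re}\,s$, so only $s=\pm3/4$ need to be checked. For real $s$, write $G=b+(1-p)H$, where

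$$H(s)=-bs+\tfrac14b(1-p)s^2+(1-b+bs)^4.$$

Using $(1-\frac b4)^4\le1-b+\frac38b^2$, we get

$$H(\tfrac34)\le1-\tfrac{103}{64}b+\tfrac38b^2.$$

Using $1-p=\frac{1-2b}{1-b}\le2(1-2b)$ and $(1-\frac74b)^4\le(1-\frac74b)^2$, we get

$$H(-\tfrac34)\le1-\tfrac{79}{32}b+\tfrac52b^2.$$

For $0\le b\le\frac12$, both bounds are at most $1-1.4b+0.4b^2=(1-b)(1-0.4b)$. Hence

$$G\le b+(1-2b)(1-0.4b)=1-1.4b+0.8b^2.$$

Finally, $4^{-b}-(1-1.4b+0.8b^2)$ vanishes at $b=0$ and $b=\frac12$. Its derivative is concave and equals $1.4-\ln4>0$ at $0$. The function therefore first increases and then decreases, so it is nonnegative on $[0,\frac12]$. □

**Lemma 2.** *Let $\kappa=3\sqrt3/2$. Each category indicator $\xi$ of a fair bit has a probe with rate $\gamma=1-1/\kappa\approx0.6151$.*

*Proof.* Consider the lens $U=\{z:|z|<1,\ |1-z|<1\}$. The map $\theta=\arctan\frac{2z-1}{\sqrt3}$ sends $U$ conformally onto the strip $|\mathrm{Re}\,\theta|<\frac\pi6$. Thus

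$$B(z)=\tan\Big(\frac32\arctan\frac{2z-1}{\sqrt3}\Big)\tag{4}$$

maps $U$ conformally onto the unit disc and extends to a homeomorphism of the closures. It satisfies $B(\frac12)=0$, $B(1)=1$, $B(1-z)=-B(z)$, and

$$B'(z)=\sqrt3\,\frac{\cos^2\theta}{\cos^2(3\theta/2)}=\frac\kappa2\cdot\frac{1+B(z)^2}{1-z+z^2}.$$

The second expression gives $B'(1)=\kappa$ and $B''(1)=\kappa(\kappa-1)$. The first shows that $B'\to0$ at the two corners, and that on the boundary arcs, with $t=\mathrm{Im}\,\theta$,

$$|B'|=\sqrt3\,\frac{\frac34+\sinh^2t}{\frac12+\sinh^2(3t/2)}\le\kappa.$$

With $s=B(z)$, define

$$v(s)=B(z)+\kappa^{-1}B'(z)(\xi-z).$$

*(P1).* On the boundary put $\tau=|B'|/\kappa\in[0,1]$. Since $B$ maps each arc into the unit circle and preserves orientation, we have $zB'/B=|B'|$ on the arc $|z|=1$ and $(z-1)B'/B=|B'|$ on the arc $|1-z|=1$. On these arcs, respectively,

$$v=B\cdot\Big(1-\tau+\frac{\tau\xi}z\Big),\qquad v=B\cdot\Big(1-\tau+\frac{\tau(1-\xi)}{1-z}\Big).$$

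Both $\xi$ and $1-\xi$ are category indicators, so $\|v\|_A\le1$ on the boundary. The maximum principle gives (P1).

*(P2).* The family is holomorphic near $s=1$, with $v(1)=\xi$. At $z=1$,

$$\frac{dv}{dz}=(\kappa-1)+(\kappa-1)(\xi-1)=(\kappa-1)\xi.$$

Hence $v'(1)=\gamma\xi$, and Taylor's theorem applies.

*(P3).* Let $\pi\in(0,1]$ now denote the parameter in Definition 3. If $\pi\ge1/5$, take $\rho=1$. Then only $s=1$ occurs, where $m=\frac12$ and $u=1$, and the claim becomes

$$\frac{\pi^{\gamma-1}}{4\gamma}+\frac{\pi^\gamma}2\le1.$$

The left side is convex in $\ln\pi$ and is below $0.95$ at both $\pi=1/5$ and $\pi=1$.

If $\pi<1/5$, take $\rho^2=\pi/2<0.1$. The function $u=B'(z)/\kappa$ is even in $s$, is bounded by 1, and has $u(0)=2/3$. The function $m=s-u\cdot(z-\frac12)$ is odd, has $m'(0)=\gamma$, and satisfies $|m|=|\mathbb Ev|\le1$. By Schwarz's lemma, the even function $m(s)/s$ is also bounded by 1.

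For an even holomorphic function $g$ bounded by 1, the Schwarz–Pick lemma in the variable $s^2$ gives

$$|g(s)|\le\frac{|g(0)|+|s|^2}{1+|g(0)||s|^2}.$$

Thus $|m(s)/s|<0.68$ and $|u(s)|<0.72$ on $|s|=\rho$. The left side of (P3) is at most $0.68^2/(2\gamma)+0.72^2/2<0.64<2^{-\gamma}$. □

**Lemma 3.** *There are absolute constants $A_1>0$ and $\epsilon_0\in(0,\frac12]$ with the following property. Let $\|r\|_\square=1$, and let $c$ be $\epsilon$-tight with $\epsilon\le\epsilon_0$. For $i\in I(c)$, let $v_i$ be a probe for $1[x_i=c_i]$ with rate $\gamma_i$, and let $\rho_i\in(0,1]$. With $W=\sum_i\ln(1/\rho_i)$,*

$$\sup_{t\in\mathbb R}\Big|\mathbb E\Big[r\prod_{i\in I(c)}v_i(\rho_i^{1+\mathrm it})\Big]\Big|\ge e^{-A_1\sqrt\epsilon(1+W)}\prod_{i\in I(c)}\rho_i^{\gamma_i}.$$

*Proof.* Assume $\epsilon>0$, since the case $\epsilon=0$ follows by taking a limit. The function

$$F(\zeta)=\mathbb E\Big[r\prod_{i\in I(c)}\rho_i^{-\gamma_i\zeta}\,v_i(\rho_i^\zeta)\Big]$$

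is bounded and continuous on $0\le\mathrm{Re}\,\zeta\le1$ and holomorphic inside. By (P1) and Eq. 3, $|F|\le1$ on $\mathrm{Re}\,\zeta=0$. Hadamard's three-lines theorem gives $|F(\theta)|\le M^\theta$ for $0<\theta<1$, where $M=\sup_t|F(1+\mathrm it)|$.

Take $\theta=\sqrt\epsilon/(1+W)$ and $h_i=\theta\ln(1/\rho_i)$, so that $\sum_ih_i^2\le\epsilon$. By (P2), the $i$-th factor at $\zeta=\theta$ is $1[x_i=c_i]$ plus an error of norm at most $A_0h_i^2$. Expanding the product and applying Eq. 3,

$$|F(\theta)-\mathbb Er\phi_c|\le\prod_i(1+A_0h_i^2)-1\le e^{A_0\epsilon}-1.$$

So $|F(\theta)|\ge2-\epsilon-e^{A_0\epsilon}\ge e^{-A_1\epsilon}$ for suitable $A_1$ and $\epsilon_0$. Therefore $M\ge e^{-A_1\epsilon/\theta}$, which is the claim. □

Let $\mathcal E$ be a set of $N\ge1$ interactions. For $c\in\mathcal E$, consider the members of $\mathcal E$ that agree with $c$ in positions $1,\dots,i-1$, and let $\pi_i(c)$ be the fraction of them that also agree in position $i$. Then

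$$\prod_{i=1}^q\pi_i(c)=1/N.\tag{5}$$

Write $p_{ij}=P(x_i=j)$ and $\psi_{ij}=(1[x_i=j]-p_{ij})/\sqrt{1-p_{ij}}$.

**Lemma 4.** *For $\gamma\in(0,1)$ and real $r$, define*

$$S_c=\sum_{J\subseteq I(c)}\Big(\mathbb E\Big[r\prod_{i\in J}\psi_{i,c_i}\Big]\Big)^2\prod_{i\in I(c)\setminus J}\gamma\pi_i(c).$$

*Then $\sum_{c\in\mathcal E}S_c\prod_{i\notin I(c)}\pi_i(c)^\gamma\le\|r\|_2^2$.*

*Proof.* For $g\in L^2(x_i)$, let $[g]$ be the positive operator $h\mapsto\mathbb E[gh]\,g$. Set

$$M_i(c)=\begin{cases}\pi_i(c)^\gamma\,[1]&c_i=*,\\ \gamma\pi_i(c)\,[1]+[\psi_{i,c_i}]&c_i\ne*.\end{cases}$$

This operator depends only on $c_1,\dots,c_i$. By independence, $L^2(x)=\bigotimes_iL^2(x_i)$, and the summand for $c$ equals $\langle r,\bigotimes_iM_i(c)\,r\rangle$.

The operator $\sum_j[\psi_{ij}]$ is positive, annihilates constants, and has trace $\sum_jp_{ij}=1$. It is therefore at most $\mathrm{Id}-[1]$.

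Fix a prefix of length $i-1$ occurring in $\mathcal E$, and let $\pi_*$ be the fraction of its continuations with $c_i=*$. The sum of $M_i$ over the distinct next symbols is at most

$$\big(\pi_*^\gamma+\gamma(1-\pi_*)\big)[1]+\mathrm{Id}-[1]\preceq\mathrm{Id},$$

by concavity of $t^\gamma$. Summing out $c_q,c_{q-1},\dots,c_1$ in turn gives $\sum_{c\in\mathcal E}\bigotimes_iM_i(c)\preceq\mathrm{Id}$. □

**Proof of Theorem 2.** Normalize $\|r\|_\square=1$, so that $\|r\|_2=R\ge1$. Let $\epsilon\le\epsilon_0$, let $\mathcal E$ be the set of $\epsilon$-tight interactions, and put $\gamma=1-1/\kappa$.

Fix $c\in\mathcal E$, and write $\pi_i=\pi_i(c)$ and $p_i=p_{i,c_i}$. For $i\in I(c)$, take the probe of Lemma 2 if all predictors are fair bits, and that of Lemma 1 otherwise. Its rate satisfies $\gamma_i\le\gamma$. Let $\rho_i$ be the radius that (P3) assigns to $\pi_i$.

Expand the product of the functions $v_i=m_i+\sqrt{1-p_i}\,u_i\psi_{i,c_i}$ at $s_i=\rho_i^{1+\mathrm it}$. The Cauchy–Schwarz inequality and (P3) give

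$$\Big|\mathbb E\Big[r\prod_{i\in I(c)}v_i(s_i)\Big]\Big|^2\le S_c\prod_{i\in I(c)}\Big(\frac{|m_i|^2}{\gamma\pi_i}+(1-p_i)|u_i|^2\Big)\le S_c\prod_{i\in I(c)}\Big(\frac{\rho_i^2}{\pi_i}\Big)^{\gamma_i}.$$

Comparing with Lemma 3 and using $\pi_i^{\gamma_i}\ge\pi_i^\gamma$,

$$S_c\ge e^{-2A_1\sqrt\epsilon(1+W_c)}\prod_{i\in I(c)}\pi_i^\gamma,\qquad W_c=\sum_{i\in I(c)}\ln(1/\rho_i).$$

Lemma 4 and Eq. 5 now yield

$$R^2\ge N^{1/\kappa}\exp\Big(-2A_1\sqrt\epsilon\,\big(1+\max_{c\in\mathcal E}W_c\big)\Big).\tag{6}$$

For $\epsilon=0$ this says $N\le R^{2\kappa}$.

In general, $\rho_i^2\ge\pi_i/2$ gives $2W_c\le\ln N+|c|\ln2$. Also $\frac12\le|\mathbb Er\phi_c|\le R\beta^{|c|/2}$, so $|c|\le2\ln(2R)/\ln(1/\beta)$. Taking logarithms in Eq. 6,

$$\big(1/\kappa-A_1\sqrt\epsilon\big)\ln N\le2\ln R+O_\beta\big(\sqrt\epsilon\ln(2R)\big).$$

This gives the second claim whenever $A_1\sqrt\epsilon\le1/(2\kappa)$. □

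**Proof of Theorem 3.** Write $\mathbb E_n$ for the sample average. Put $\eta=a_\beta/\ln^2(1/\lambda)$ with $a_\beta>0$ small, and let

$$\Delta=\eta\lambda^2,\qquad D=\big\lceil\ln(2/\Delta)/\ln(1/\beta)\big\rceil.$$

There are at most $(qK+1)^D$ interactions of order at most $D$. By Hoeffding's inequality, the averages of $\phi_c$ and $y\phi_c$ for all of them are within $\Delta/2$ of their expectations, except with probability at most $4(qK+1)^De^{-n\Delta^2/2}$. This is at most $\delta$ for large $C'_\beta$.

An interaction of higher order is contained in one of order $D$, whose probability is at most $\Delta/2$. Its averages and expectations then all lie in $[0,\Delta]$. Hence, on this event, the deviations of $\phi_c$ and $y\phi_c$ are at most $\Delta$ for every $c$.

Let $\hat w\ne0$ be an empirical solution with fit $\hat f$. Comparison with zero gives $\mathbb E_n(y-\hat f)^2\le1$ and $1+\|\hat w\|_1\le1+\frac1{2\lambda}\le\frac1\lambda$. A product of two interaction features is zero or an interaction feature, and $y^2=y$. Therefore

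$$|(\mathbb E_n-\mathbb E)(y-\hat f)\phi_c|\le\eta\lambda,\qquad|(\mathbb E_n-\mathbb E)(y-\hat f)^2|\le\eta.$$

Put $r=\mathbb E[y|x]-\hat f$. The empirical form of Eq. 2 gives $\|r\|_\square\le(1+\eta)\lambda$, and $|\mathbb Er\phi_c|\ge(1-\eta)\lambda$ for each selected $c$. Thus the selected interactions are $2\eta$-tight, and $R\le\sqrt{1+\eta}/((1-\eta)\lambda)$. For small $a_\beta$, Theorem 2 bounds their number by $R^{2\kappa}(2R)^{C_\beta\sqrt{2\eta}}\le2\lambda^{-2\kappa}$. □

## B APPENDIX B: LOWER BOUNDS

Fix a design from Section 5. An interaction has type $(a,b)$ if it fixes $a$ predictors to category 1 and $b$ predictors to other categories. Define

$$P_{a,b}(z)=z^a\Big(\frac{1-z}{K-1}\Big)^b,\qquad U=\{z:|z|<1,\ |1-z|<K-1\}.$$

For $K\ge3$, $U$ is the unit disc, and we put $B(z)=(z-\beta)/(1-\beta z)$. For $K=2$, $U$ is the lens, and $B$ is given by Eq. 4. In both cases $|P_{a,b}|\le1$ on $U$, and $B$ maps $U$ conformally onto the disc with

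$$B(\beta)=0,\qquad B(1)=1,\qquad B'(1)=\kappa.$$

A linear functional $L$ on $\mathbb R[z]$ has *degree at most $k$* if it is a linear combination of the Taylor coefficients at $\beta$ of orders $0,\dots,k$. Cauchy's estimate on a small circle around $\beta$ shows that $L(P_{a,b})\to0$ as $a+b\to\infty$. Hence $\|L\|=\max_{a,b}|L(P_{a,b})|$ exists.

**Lemma 5.** *For $0<\kappa'<\kappa$, there are integers $k\ge1$ and $d\ge\kappa'k$, and a functional $L$ of degree at most $k$, such that $\|L\|=1$, $L(1)=0$, and $|L(P_{a,b})|\le(1-\beta)/4$ whenever $a+b\le d$.*

*Proof.* Fix $\kappa''\in(\kappa',\kappa)$, let $\ell$ be a large integer, and put $d=\lceil\kappa''\ell\rceil$. Define a seminorm on $\mathbb R[z]$, using finite real combinations, by

$$\nu(g)=\inf\Big\{\sum|\alpha_{a,b}|:\ g\equiv\sum\alpha_{a,b}P_{a,b}\pmod{(z-\beta)^\ell}\Big\}.$$

Suppose that $z^d\equiv h=\sum\alpha_{a,b}P_{a,b}$ with $\sum|\alpha_{a,b}|=\eta$. Then $|h|\le\eta$ on $U$, and $z^d-h$ has a zero of order at least $\ell$ at $\beta$. Schwarz's lemma gives $|z^d-h|\le(1+\eta)|B|^\ell$ on $U$. Evaluating at $z=1-1/\ell$,

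$$2\eta\ge(1-1/\ell)^d-|B(1-1/\ell)|^\ell\ \longrightarrow\ e^{-\kappa''}-e^{-\kappa}>0.$$

So $\nu(z^d)\ge\eta_0>0$ for all large $\ell$, with $\eta_0$ independent of $\ell$. The Hahn–Banach theorem gives $L_0$ with $|L_0|\le\nu$ and $L_0(z^d)\ge\eta_0$. This functional has degree less than $\ell$, and $\|L_0\|\le1$.

Let $j=\lceil\ell^{2/3}\rceil$ and $L_1(g)=L_0(g^{(j)})$. Then $L_1(1)=0$, and $L_1$ has degree at most $k=\ell+j$. Since

$$P_{a,b}'=aP_{a-1,b}-\tfrac b{K-1}P_{a,b-1},$$

we have $|L_1(P_{a,b})|\le d!/(d-j)!$ for $a+b\le d$. On the other hand,

$$\|L_1\|\ge L_1(z^{d+j})\ge\eta_0\frac{(d+j)!}{d!}\ge\eta_0\Big(1+\frac jd\Big)^j\frac{d!}{(d-j)!}.$$

As $\ell\to\infty$, we have $(1+j/d)^j\to\infty$ and $d/k\to\kappa''$. Thus $L=L_1/\|L_1\|$ works for large $\ell$. □

**Proof of Theorem 4.** Apply Lemma 5 with $\kappa'=\alpha/2$. Choose $D$ so that $|L(P_{a,b})|\le(1-\beta)/4$ also for $a+b>D$. These objects stay fixed as $q\to\infty$.

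*Realizing the functional.* Let $\chi_i=(1[x_i=1]-\beta)/(\beta(1-\beta))$ and

$$\Lambda_x(z)=\prod_{i=1}^q\big(1+(z-\beta)\chi_i\big),\qquad g_0(x)=L(\Lambda_x).$$

The $i$-th factor has mean 1. It equals $z/\beta$ if $x_i=1$ and $(1-z)/(1-\beta)$ otherwise. Hence $\mathbb Eg_0\phi_c=L(P_{a,b})$ for $c$ of type $(a,b)$, and in particular $\mathbb Eg_0=0$.

Put $S=\sum_i\chi_i$ and $\tau=\max(\sqrt q,|S|)$. The inequality $|1+\zeta|\le\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$ shows that $|\Lambda_x|=O(1)$ on $|z-\beta|=1/\tau$. Cauchy's estimate then gives $|g_0(x)|=O(\tau^k)$.

Always $\tau=O(q)$, and by Hoeffding's inequality $P(|S|>\sqrt q\ln q)$ decays faster than every power of $q$. Let $g$ be $g_0\cdot1[|S|\le\sqrt q\ln q]$ minus its mean. Then $g$ is symmetric in the predictors, and uniformly in $c$,

$$\mathbb Eg=0,\qquad\|g\|_\infty=O\big((\sqrt q\ln q)^k\big),\qquad\mathbb Eg\phi_c=L(P_{a,b})+o(1).$$

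*Creating tight interactions.* Let $r=1+tg$, where $t\ge0$ is the largest value with $\|r\|_\square\le1$. For large $q$ we have $\|g\|_\square\ge2/3$, so $t\le3$.

The constant feature has correlation 1 for every $t$, while all other features have correlation at most $\beta$ at $t=0$. By maximality of $t$, some interaction of positive order is tight. If $1\le|c|\le d$ or $|c|>D$, however, then

$$|\mathbb Er\phi_c|\le\beta+\tfrac34(1-\beta)+o(1)<1.$$

So every tight interaction has order at most $D$, and one has order $d'\in(d,D]$.

By symmetry, each set $I$ of $d'$ predictors is the fixed set of a tight interaction $c_I$, and these can be chosen with a common correlation $\sigma\in\{\pm1\}$. Their number is $M=\binom q{d'}=\Omega(q^{d+1})$. Their features are linearly independent, because for $|J|=d'$ the expectation $\mathbb E[\phi_{c_I}\prod_{i\in J}\chi_i]$ is nonzero exactly when $J=I$.

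*Defining the response.* Fix $C$ such that $4\|r\|_\infty\le C(\sqrt q\ln q)^k$ for all large $q$. Given small $\lambda$, take the largest $q$ with $C(\sqrt q\ln q)^k\le1/\lambda$. Since $\alpha k\le2d$,

$$\lambda^{-\alpha}=O\big(q^d\ln^{2d}q\big)=o(M).\tag{7}$$

Consider the functions

$$f=\tfrac12+\sigma\sum_Iw_I\phi_{c_I},\qquad0<w_I<\frac1{4M}.$$

They form an open subset of an affine space of dimension $M$, which finitely many subspaces of smaller dimension cannot cover. We may therefore choose $f$ outside the span of every set of $M-1$ interaction features.

Set $P(y=1|x)=f(x)+\lambda r(x)$, which lies in $[0,1]$. The displayed weights, including the weight $\frac12$ on the constant, satisfy Eq. 2 with residual $\lambda r$. Thus $f$ is the unique fit, and every solution has at least $M$ nonzero weights.

*Counting trees.* Suppose that a collection of DTs attains the optimum. Adding together the weights of repeated leaves gives a solution of Eq. 1, so the collection has at least $M$ distinct tight leaves. Each tight interaction has probability at least $p_0^D$, where $p_0=(1-\beta)/(K-1)$. The leaves of one DT are disjoint, so at most $p_0^{-D}$ of them are tight. Hence $N^*\ge p_0^DM$, and Eq. 7 gives both claims. □
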